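# Repairing a Constraint-mismatched Baseline Policy in Square-Root Many Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe reinforcement learning that starts from a baseline policy which may be sub-optimal and unsafe. The policy class may be non-convex, and the learner sees only ordinary episodes, without simulator resets. We assume that the class is statistically regular and can approximate the optimal policies regularized toward the baseline. We show that the number of policy updates needed to match every safe policy within a given KL-divergence of the baseline grows, up to logarithmic factors, as the square root of that divergence. A trust region method with one correction step attains this count with polynomially many episodes, and it is safe after an initial phase whose length does not depend on the target accuracy. No algorithm with polynomially many episodes does better, even for Gaussian policies. If the baseline is withheld, exponentially many episodes can be necessary.

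## 1. Introduction

Reinforcement learning (RL) systems are seldom trained from nothing. A controller from an earlier product or a model of a human operator is usually available, but it was built for other requirements. A warehouse robot tuned for speed, for example, may have to be redeployed under a stricter collision budget. Its old policy is informative and also unsafe.

Yang et al. (2021) formalized this problem and proposed SPACE, which improves the reward inside a growing KL-divergence ball around the baseline while projecting onto the cost constraint. Their experiments show large speedups. Their theory concerns stationary points, and they leave open whether the ball grows enough to reach an optimal policy. This leaves three questions. Does growing the ball lead to a global optimum? How fast can it grow? Does the baseline provably help?

These questions are difficult because global guarantees for policy gradient methods usually rest on *completeness*: the class must represent the advantage function of every policy it contains. Such guarantees apply from any initialization, so they cannot explain why a baseline would be essential.

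In this work, we assume only that the class represents the *regularized optimal* policies, which form a path starting at the baseline. Near this path, a natural gradient step has quadratically small error, whatever the landscape looks like elsewhere. Our algorithm, *Policy Adaptation by Trust-region Homotopy* (PATH), follows the path in steps of fixed KL length.

We make two contributions. **(1)** PATH competes with all safe policies within divergence $h_D$ of the baseline, including those outside the class. It uses $\tilde O(\kappa\sqrt{h_D})$ updates, where $\kappa$ is a regularity constant of the class. The update count is polylogarithmic in the inverse accuracy $1/\epsilon$, and the episode count scales as $\tilde O(\epsilon^{-2})$ (Theorem 5.1). **(2)** Every algorithm with polynomially many episodes needs $\tilde\Omega(\sqrt{h_D})$ updates just to become safe, even when $\kappa=2$. Removing the baseline, or a short initial part of the path, makes the problem exponentially hard (Theorem 6.1). So the ball can grow quadratically in the number of updates, and in general no faster.

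## 2. Related Work

**Safe RL with general policy classes.** Global convergence results for constrained policy gradient methods follow Agarwal et al. (2021) in bounding a compatible approximation error along all iterates or at all parameters (Ding et al., 2022; Bai et al., 2023). With a non-degenerate Fisher matrix, Mondal and Aggarwal obtain $\tilde O(\epsilon^{-2})$ samples for averaged guarantees (2024a) and $\tilde O(\epsilon^{-4})$ for the last iterate (2024b). Ni and Kamgarpour (2025) keep all iterates safe, from a safe start, with $\tilde O(\epsilon^{-6})$ samples. These methods make $\mathrm{poly}(1/\epsilon)$ updates. Using the margin of a safe policy to pay for exploration is standard (Liu et al., 2021). We first have to learn such a policy.

**Realizability and curricula.** Foster et al. (2025) show that a linear regularized optimal value function suffices in finite-horizon problems with resets. Tian et al. (2024) treat constraints with resets when all policies have linear values. We use neither linearity nor resets. The closest use of continuation is by Li et al. (2023), who show that a curriculum keeps tabular softmax policy gradient in its fast local phase. Their bounds depend on the number of states, and the curriculum is given.

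**Natural gradients and path following.** The link between natural gradients and Newton's method is known (Furmston et al., 2016; Cen et al., 2022). Müller and Cayci (2024) show that the tabular natural gradient flow traces the regularization path. Counting steps by Riemannian length comes from interior-point theory (Nesterov and Todd, 2002); see also Sharon and Kuhnle (2026). Our Lemma 4.1 adapts the cooling-schedule argument of Štefankovič et al. (2009). Our lower bound combines hidden paths (Aldous, 1983) with round-by-round revelation (Nemirovski, 1994). The new difficulty there is to make the hidden path the regularization path of a known baseline.

## 3. Problem Formulation

Consider a constrained Markov decision process $\langle\mathcal S,\mathcal A,T,R,C\rangle$ with general state and action spaces, $R,C\in[0,1]$, and a fixed initial distribution. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. An episode ends after each step with probability $1-\gamma$. Its length $N$ has moment norms $\|N\|_2\le\sqrt2H$ and $\|N\|_4\le3H$.

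Policies may depend on the history and on a coin tossed before the episode. Let $P_\pi$ be the law of an episode under $\pi$. The expected total reward and cost are the usual discounted values $J_R(\pi)$ and $J_C(\pi)$. A policy is *safe* if $J_C(\pi)\le h_C$. Its divergence from the baseline $\pi_B$ is
$$J_D(\pi)=\mathrm{KL}(P_\pi\|P_{\pi_B}).$$
For Markov policies this is the discounted sum of per-state divergences used by Yang et al. (2021).

We are given $\epsilon,\zeta\in(0,1]$ and radii $1\le h_0\le h_D$. We assume that some unknown policy $\bar\pi$ satisfies
$$J_D(\bar\pi)\le h_0,\qquad J_C(\bar\pi)\le h_C-\zeta.\tag{1}$$
The goal is a safe policy $\hat\pi$ with
$$J_R(\hat\pi)\ge\sup\{J_R(\pi):J_C(\pi)\le h_C,\ J_D(\pi)\le h_D\}-\epsilon.\tag{2}$$
The output need not lie in the ball. In each *round*, the learner fixes a policy, observes a batch of episodes, and then updates.

The learner has a class $\{\pi_\theta:\theta\in\mathbb R^d\}$ with positive differentiable densities, and a parameter $\theta_B$ with $\pi_{\theta_B}=\pi_B$. Define
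$$\ell_\theta=\sum_{t<N}\log\pi_\theta(a_t|s_t),\quad S_\theta=\nabla\ell_\theta,\quad F(\theta)=\mathbb E_\theta[S_\theta S_\theta^\top],\quad\|u\|_\theta^2=u^\top F(\theta)u.$$
We write $P_\theta=P_{\pi_\theta}$ and $\ell_B=\ell_{\theta_B}$, and $|\cdot|$ is the Euclidean norm. As usual, we assume that per-step scores have conditional mean zero and that the sum of their norms is square integrable.

For a trade-off $\nu\in[0,1]$, let $r_\nu=(1-\nu)R-\nu C$, $X=\sum_{t<N}r_\nu(s_t,a_t)$ and $J_\nu(\pi)=\mathbb E_\pi X$. For $\beta\ge0$, the soft Bellman equations
$$Q_\beta(s,a)=\beta r_\nu(s,a)+\gamma\,\mathbb E[V_\beta(s')|s,a],\qquad V_\beta(s)=\log\mathbb E_{a\sim\pi_B(s)}e^{Q_\beta(s,a)}\tag{3}$$
define a $\gamma$-contraction. They have a unique bounded solution, and $|V_\beta|\le H\beta$. The *regularization path* consists of the policies $\pi^*_\beta=\pi_Be^{Q_\beta-V_\beta}$. Write $P^*_\beta$ for their laws, $\ell^*_\beta$ for their summed log-densities, and $\Psi(\beta)=\mathbb EV_\beta(s_0)$. We suppress $\nu$ in this notation.

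**Lemma 3.1 (Path Identities).** *Every policy with finite divergence satisfies*
$$\beta J_\nu(\pi)-J_D(\pi)=\Psi(\beta)-\mathrm{KL}(P_\pi\|P^*_\beta).\tag{4}$$
*Moreover, $Z_\beta=\beta X-\ell^*_\beta+\ell_B$ satisfies $|Z_\beta|\le2NH\beta$ and $\mathbb E_\theta[S_\theta Z_\beta]=0$ for every $\theta$.*

*Proof.* Eq. (4) is well known. Appendix A proves both parts. ∎

By (4), for $\beta>0$ the policy $\pi^*_\beta$ maximizes $J_\nu$ on the ball of radius $J_D(\pi^*_\beta)$. Following the path therefore amounts to growing the ball.

## 4. Policy Adaptation by Trust-region Homotopy (PATH)

The main subroutine, Follow$(\nu,h,\eta)$, competes in $J_\nu$ with the ball of radius $h$ to accuracy $\eta$. With $\kappa$ from Assumption 1 below, set
$$\rho=\frac1{1000\kappa},\qquad\bar\beta=\frac{2h}\eta,\qquad\Lambda=\Big\lceil\log_2\frac{2H\bar\beta}\rho\Big\rceil,$$
$$K_1=1+\Lambda+\big\lceil\sqrt{8h\Lambda}/\rho\big\rceil,\qquad K=K_1+\lceil1/\rho\rceil.$$
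It starts at $\theta^0=\theta_B$ and $\beta_0=0$, and repeats three steps.

**Step 1.** Collect $n$ episodes from $\pi_{\theta^k}$. With $S=S_{\theta^k}$ and empirical means $\hat{\mathbb E}$, compute
$$\hat F=\hat{\mathbb E}[SS^\top],\qquad\hat g=\hat F^{-1}\hat{\mathbb E}[SX],\qquad\hat b=\hat F^{-1}\hat{\mathbb E}\big[S(\beta_kX-\ell_{\theta^k}+\ell_B)\big].$$

**Step 2.** Take a trust region step (Schulman et al., 2015), and add its step size to $\beta_k$:
$$\Delta=\min\Big\{\bar\beta-\beta_k,\ \frac{\rho}{\sqrt{\hat g^\top\hat F\hat g}}\Big\},\qquad\theta^{k+\frac12}=\theta^k+\Delta\hat g,\qquad\beta_{k+1}=\beta_k+\Delta.$$

**Step 3.** Correct toward the path: $\theta^{k+1}=\theta^{k+\frac12}+\hat b$.

The subroutine returns $\pi_{\theta^k}$ as soon as $\beta_k=\bar\beta$ or $k=K$. Algorithm 1 handles the cost constraint by searching over $\nu$.

> **Algorithm 1: PATH.** Set $\eta=\epsilon\zeta/(16H)$ and $q=\zeta/(2H)$.
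>
> 1. Compute $\pi_{\rm safe}=$ Follow$(1,h_0,\zeta/2)$. In every later episode, run the requested policy with probability $q$, and otherwise run $\pi_{\rm safe}$ and discard the data.
> 2. To *test* $\nu$, compute $\hat\pi_\nu=$ Follow$(\nu,h_D,\eta)$ and estimate its cost in one more round. The test passes if the estimate is at most $h_C-\eta$.
> 3. If $\nu=0$ passes, return $\hat\pi_0$. Otherwise test $\nu=1$ and bisect $[0,1]$, keeping a failing left end and a passing right end, until the length is at most $\eta/(2H)$.
> 4. Return the mixture of the two end policies whose estimated cost is $h_C-\eta$.

The next lemma explains the choice of $K$. It needs no assumption on the class.

**Lemma 4.1 (Quadratic Growth of the Radius).** *Let $0<\beta_1<\dots<\beta_k$ and $\log_2(\beta_k/\beta_1)\le\Lambda\le k-1$. If consecutive laws $P^*_{\beta_i}$ have KL-divergence at least $\delta$ in both directions, then*
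$$J_D(\pi^*_{\beta_k})\ge2\delta\,(k-1-\Lambda)^2/\Lambda.$$

*Proof.* See Appendix B. ∎

## 5. A Theoretical Analysis of PATH

Let $\beta_{\max}=32Hh_D/(\epsilon\zeta)$, the largest $\bar\beta$ used by Algorithm 1.

**Assumption 1.** There is $\kappa\ge1$ such that, for each $\nu$, some continuous curve $\beta\mapsto\theta^*_\beta$ on $[0,\beta_{\max}]$ with $\theta^*_0=\theta_B$ has the following properties. Let $\mathcal E_\beta=\{\theta:\|\theta-\theta^*_\beta\|_{\theta^*_\beta}\le1/\kappa\}$. For every $\theta\in\mathcal E_\beta$ and every $u$ with $\|u\|_\theta\le1/\kappa$:

- (1.1) $\|\ell_{\theta^*_\beta}-\ell^*_\beta\|_{L_4(P_\theta)}\le\rho/200$.
- (1.2) $\|\ell_{\theta+u}-\ell_\theta-u^\top S_\theta\|_{L_4(P_\theta)}\le\kappa\|u\|_\theta^2$.
- (1.3) $F(\theta)\succ0$, $\ F(\theta+u)\preceq4F(\theta)$, and $\mathbb E_\theta(u^\top S_\theta)^4\le\kappa^2\|u\|_\theta^4$.

Condition (1.1) is realizability of the path. Its tolerance depends only on $\kappa$, and the curve is unknown to the learner. Conditions (1.2) and (1.3) are an affine-invariant form of smoothness and Fisher non-degeneracy. They are imposed only near the curve.

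**Theorem 5.1 (Global Guarantee of PATH).** *Suppose that (1) and Assumption 1 hold. Let $p\in(0,1)$, $\iota=\log(2\kappa Hh_D/(\epsilon\zeta))$ and $\iota_0=\log(2\kappa Hh_0/\zeta)$. With the batch sizes of Appendix C, the following hold with probability at least $1-p$.*

*(a) The output is safe and satisfies (2).*

*(b) PATH uses $O(\kappa\sqrt{h_D}\,\iota^{3/2}+\iota^2)$ rounds and $\tilde O\big(\kappa^6d^2H^7h_D^3/(p\,\zeta^3\epsilon^2)\big)$ episodes.*

*(c) Only the first $O(\kappa\sqrt{h_0\iota_0}+\iota_0)$ rounds can be unsafe. They contain $\tilde O\big(\kappa^6d^2H^4h_0^3/(p\,\zeta^2)\big)$ episodes, independently of $\epsilon$ and $h_D$.*

*Proof.* See Appendix C. ∎

The next proposition relates Assumption 1 to the customary conditions.

**Proposition 5.2 (Sufficient Conditions).**

*(a) Suppose that $|\nabla\log\pi_\theta|\le G$, $\|\nabla^2\log\pi_\theta\|\le G^2$ and $F(\theta)\succeq\mu I$ everywhere. Then (1.2) and (1.3) hold with $\kappa=(3HG/\sqrt\mu)^3$.*

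*(b) Let $A_\nu^\pi$ be the advantage function of $r_\nu$. Suppose that for each $\nu$ a bounded continuous map $g$ satisfies $|g(\theta)^\top\nabla\log\pi_\theta(a|s)-A_\nu^{\pi_\theta}(s,a)|\le\epsilon_b$ for all $\theta,s,a$. Then (1.1) holds whenever $6H^2\beta_{\max}\epsilon_b\le\rho/200$.*

*Proof.* See Appendix D. ∎

Three observations follow.

**(1)** The bounds do not involve the numbers of states and actions or a distribution mismatch coefficient. Each update solves two least-squares problems, so no global optimization oracle is needed.

**(2)** The radius $h_D$ need not be known. Keep $\pi_{\rm safe}$ and run the remaining steps with $h_D=4^jh_0$ for $j=0,1,\dots$, with failure probabilities proportional to $(j+1)^{-2}$. Suppose an optimal safe policy has divergence at most $h^*$, where $h^*\ge h_0$, and Assumption 1 holds up to radius $4h^*$. Then an $\epsilon$-optimal safe policy is found within $\tilde O(\kappa\sqrt{h^*})$ rounds. Under our assumption, this gives a radius schedule with the property that Yang et al. (2021) left open.

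**(3)** By Proposition 5.2(b), uniform completeness implies (1.1). Condition (1.1) is much less restrictive: Theorem 6.1(b) shows that it can hold when learning without the baseline is intractable.

**Comparison to Yang et al. (2021).** **(1) Algorithm.** Both methods combine natural gradients of reward, cost and divergence. SPACE uses the divergence gradient when a projection is active. PATH always uses it with coefficient one, which cancels the first-order tracking error. **(2) Theory.** We replace stationarity with exact gradients by global optimality from samples. **(3) Problem.** We require the class to contain the baseline. This holds whenever policies are parameterized as corrections to $\pi_B$.

## 6. Lower Bounds

The hard instances have $\gamma=1/2$ and one decision $a\in\mathbb R^d$, followed by a sink with a single action and no reward or cost. The class is $\pi_\theta=\mathcal N(\theta,I)$. The learner may run any policies, inside or outside the class.

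**Theorem 6.1 (Optimality of the Square Root and Value of the Baseline).** *There is an absolute constant $c$ with the following property. Let $\epsilon\in(0,1]$, $0<\zeta\le\epsilon/4096$, $h_0=h_D=h\ge cd$ and $d\ge c\log(h/\zeta)$. For each item below there is a distribution over instances satisfying (1) such that, for every learner using at most $e^{d/16}$ episodes, the conclusion holds with probability at least $1-3e^{-d/16}$.*

*(a) Assumption 1 holds with $\kappa=2$. Every policy run or returned after fewer than $\sqrt{h/d}/c$ rounds is unsafe.*

*(b) Assumption 1 holds with $\kappa=2$, but the baseline is withheld. The output is unsafe, whatever the number of rounds.*

*(c) The baseline is given, and Assumption 1 holds with $\kappa=2$ except that (1.1) may fail for $0<\beta<\beta_{\max}/200$. The output is unsafe, whatever the number of rounds.*

*Proof.* See Appendix E. ∎

For a learner with polynomially many episodes, take $d=\Theta(\log(h/\zeta))$ in (a). It then needs $\Omega(\sqrt{h/\log(h/\zeta)})$ unsafe rounds. For constant $\kappa$, both round counts in Theorem 5.1 are therefore optimal up to logarithms. Part (b) and Theorem 5.1 together show that an unsafe baseline can reduce the number of episodes from exponential to polynomial.

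**Remarks.** Some regularity is also necessary, by an argument of Du et al. (2020). Fix a tolerance $\xi>0$. Take $\lfloor e^h\rfloor$ actions with unit features $\phi(a)$ whose pairwise inner products are at most $\xi/(2\beta_{\max})$ in absolute value. Dimension $O(\beta_{\max}^2h/\xi^2)$ suffices. Use a uniform baseline, reward one hidden action $v$, and let $C=1-R$. The softmax policies with $\theta^*_\beta=\beta\phi(v)$ match the path within $\xi$ in log-density, yet finding $v$ takes $\Omega(e^h)$ episodes.

## 7. Conclusion

When a regular policy class can represent the regularization path, repairing a baseline at divergence $h$ takes $\tilde\Theta(\sqrt h)$ policy updates in the worst case. Small trust region steps attain this rate, and larger steps cannot improve it without superpolynomially many episodes.

The result has several limitations. Safety refers to expected cost, and the expectation includes the coin in Algorithm 1, so the individual policies being mixed may be unsafe. The lower bound uses a small nonzero error in (1.1), and it does not address the dependence on $\kappa$. We have not optimized the episode count. Finally, (1.3) excludes networks with redundant parameters, and covering them is a natural next step.

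---

# Supplementary Material

**Outline.** Appendices A and B prove the two lemmas about the path. Appendix C proves the upper bound, Appendix D the sufficient conditions, and Appendix E the lower bounds.

## A. Proof of the Path Identities in Lemma 3.1

We have $\ell^*_\beta-\ell_B=\sum_{t<N}(Q_\beta(s_t,a_t)-V_\beta(s_t))$. By (3),
$$Z_\beta=\sum_{t<N}\big(V_\beta(s_t)-\gamma\mathbb E[V_\beta(s')|s_t,a_t]\big)=V_\beta(s_0)+\sum_{t<N}m_t,$$
where $m_t=\mathbf 1\{t+1<N\}V_\beta(s_{t+1})-\gamma\mathbb E[V_\beta(s')|s_t,a_t]$. The first expression gives $|Z_\beta|\le2NH\beta$.

Given $N>t$ and the history through $a_t$, the variable $m_t$ has mean zero. Hence $\mathbb E_\pi Z_\beta=\Psi(\beta)$ for every policy. Combining this with $J_D(\pi)=\mathrm{KL}(P_\pi\|P^*_\beta)+\mathbb E_\pi[\ell^*_\beta-\ell_B]$ proves (4).

Now expand $\mathbb E_\theta[S_\theta Z_\beta]$. The product of the score at step $j$ with $m_t$ has mean zero when $j\le t$, by conditioning on the history through $a_t$. It has mean zero when $j>t$, by conditioning on the history through $s_j$. The latter argument also covers $V_\beta(s_0)$. The sum converges absolutely by the integrability of the scores. ∎

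## B. Proof of Quadratic Growth in Lemma 4.1

Write $j(\beta)=J_\nu(\pi^*_\beta)$ and $D(\beta)=J_D(\pi^*_\beta)$. By (4), $\Psi(\beta)=\beta j(\beta)-D(\beta)$, and
$$\mathrm{KL}(P^*_\beta\|P^*_{\beta'})=\Psi(\beta')-\Psi(\beta)-(\beta'-\beta)j(\beta).\tag{5}$$
The two directions sum to $(\beta'-\beta)(j(\beta')-j(\beta))$, so $j$ is nondecreasing. Eq. (4) also gives $\beta j(\beta')-D(\beta')\le\Psi(\beta)$, that is,
$$D(\beta')-D(\beta)\ge\beta\,\big(j(\beta')-j(\beta)\big).$$
So $D$ is nondecreasing, and each step satisfies
$$2\delta\le\frac{\beta_{i+1}-\beta_i}{\beta_i}\big(D(\beta_{i+1})-D(\beta_i)\big).$$

At most $\Lambda$ steps have $\beta_{i+1}>2\beta_i$. On each other step the fraction is at most $\log_2(\beta_{i+1}/\beta_i)$, because $y\le\log_2(1+y)$ on $[0,1]$. Take square roots, sum over these other steps, and apply Cauchy–Schwarz:
$$(k-1-\Lambda)\sqrt{2\delta}\le\sqrt{\Lambda\,D(\beta_k)}.\qquad∎$$

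## C. Proof of the Global Guarantee in Theorem 5.1

Call $(\theta,\beta)$ *centered* if $\theta\in\mathcal E_\beta$ and $\|\theta^*_\beta-\theta\|_\theta\le\rho/10$. The initial pair $(\theta_B,0)$ is centered. For a per-round failure probability $p'$, we use
$$n=\big\lceil c_0\kappa^4d^2H^4\bar\beta^2/p'\big\rceil,$$
where $c_0$ is a large absolute constant. In every call, $h\ge1$ and $1\le\bar\beta\le\beta_{\max}$.

**Lemma C.1 (One Round).** *If $(\theta,\beta)$ is centered, then $\mathrm{KL}(P_\theta\|P^*_\beta)\le\rho/100$. If also $\beta<\bar\beta$, then with probability at least $1-p'$ the next pair $(\theta',\beta')$ satisfies:*

*(i) It is centered.*

*(ii) If $\beta'<\bar\beta$, then $\beta'-\beta\ge\rho/(2H)$, and both KL-divergences between $P^*_\beta$ and $P^*_{\beta'}$ are at least $\rho^2/16$.*

*Proof.* Write $S=S_\theta$, $F=F(\theta)$ and $\|\cdot\|=\|\cdot\|_\theta$. Expectations and moment norms refer to $P_\theta$.

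**The error is quadratic.** For $z\in[\beta,\bar\beta]$, put $u_z=\theta^*_z-\theta$ and define $e_z$ by
$$A_z:=\ell^*_z-\ell_\theta=u_z^\top S+e_z.$$
Suppose $\|u_z\|\le2\rho$. By (1.3), $F(\theta^*_z)\preceq4F$, so $\theta\in\mathcal E_z$. Then (1.1) and (1.2) give
$$\|e_z\|_4\le\rho/200+4\kappa\rho^2\le\rho/100.\tag{6}$$
Since $\mathrm{KL}(P_\theta\|P^*_\beta)=-\mathbb EA_\beta=-\mathbb Ee_\beta$, the first claim follows.

Let $Y_z=zX-\ell_\theta+\ell_B=Z_z+A_z$. Define $g=F^{-1}\mathbb E[SX]$ and
$$b_z=F^{-1}\mathbb E[SY_z]=b_\beta+(z-\beta)g.$$
Lemma 3.1 gives $b_z=u_z+F^{-1}\mathbb E[Se_z]$. Least squares is an orthogonal projection, so $\|F^{-1}\mathbb E[SW]\|\le\|W\|_2$ for every $W$. Hence
$$\|u_z\|\le2\rho\quad\Longrightarrow\quad\|b_z-u_z\|\le\rho/100.\tag{7}$$

**Sampling.** The update is invariant under linear changes of coordinates, so in this paragraph take $F=I$. By (1.3) and Cauchy–Schwarz, $\mathbb E|S|^4\le\kappa^2d^2$. Let $W$ be either $Y_\beta$ or $\bar\beta X$. Lemma 3.1, (1.3) and (6) give $\|W\|_4\le7H^2\bar\beta$. With $m=\mathbb E[SW]$ and $\hat m=\hat{\mathbb E}[SW]$,
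$$\mathbb E\|\hat F-I\|_{\rm op}^2\le\frac{\kappa^2d^2}n,\qquad\mathbb E|\hat m-m|^2\le\frac{\kappa d\,\|W\|_4^2}n,\qquad|m|\le\|W\|_4.$$
Also $\hat F^{-1}\hat m-m=\hat F^{-1}[(\hat m-m)+(I-\hat F)m]$. By Markov's inequality, with probability at least $1-p'$,
$$\|\hat b-b_\beta\|\le\frac\rho{100},\qquad\bar\beta\|\hat g-g\|\le\frac\rho{100},\qquad0.9^2F\preceq\hat F\preceq1.1^2F.\tag{8}$$
Assume (8) from now on.

**Tracking.** By (8), $\Delta\|g\|\le\rho/0.9+0.01\rho\le1.13\rho$. By (7), $\|b_\beta\|\le0.11\rho$. So $\|b_z\|\le1.24\rho$ on $[\beta,\beta']$.

On this interval, (7) shows that $\|u_z\|\le2\rho$ implies $\|u_z\|\le1.25\rho$. The map $z\mapsto\|u_z\|$ is continuous and starts at most at $\rho/10$. It therefore stays at most $1.25\rho$.

Since $\theta'-\theta=\hat b+\Delta\hat g$, (7) and (8) give $\|\theta'-\theta^*_{\beta'}\|\le0.03\rho$. Both points are within $2\rho$ of $\theta$, so both Fisher matrices are at most $4F$. Their distance in either local norm is thus at most $0.06\rho$. This proves (i).

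**Progress.** Suppose $\beta'<\bar\beta$. Then $\Delta\|g\|\ge\rho/1.1-0.01\rho\ge0.89\rho$. As $\|g\|\le\|X\|_2\le\sqrt2H$, we get $\Delta\ge\rho/(2H)$. By (7), the vector $v=u_{\beta'}-u_\beta$ has $\|v\|\ge0.87\rho$.

Let $E$ be the event that $A_\beta\ge-1$ and $A_{\beta'}\ge-1$. Then
$$P_\theta(E^c)\le\|A_\beta\|_2^2+\|A_{\beta'}\|_2^2\le(0.11\rho)^2+(1.26\rho)^2\le2\rho^2.$$
By (1.3) and Cauchy–Schwarz, $\mathbb E[(v^\top S)^2\mathbf 1_{E^c}]\le\sqrt2\kappa\rho\|v\|^2\le0.002\|v\|^2$. Hence $\|v^\top S\,\mathbf 1_E\|_2\ge0.86\rho$, and (6) gives $\|(A_{\beta'}-A_\beta)\mathbf 1_E\|_2\ge0.84\rho$. Either KL-divergence is at least the squared Hellinger distance, which is
$$\mathbb E\big(e^{A_{\beta'}/2}-e^{A_\beta/2}\big)^2\ge\frac{(0.84\rho)^2}{4e}\ge\frac{\rho^2}{16}.\qquad∎$$

**Lemma C.2 (One Call).** *With probability at least $1-Kp'$, the output $\hat\pi$ of* Follow$(\nu,h,\eta)$ *satisfies $J_\nu(\hat\pi)\ge J_\nu(\pi)-\eta$ for every $\pi$ with $J_D(\pi)\le h$.*

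*Proof.* Assume that the conclusions of Lemma C.1 hold in every round. If the call reaches $\bar\beta$, two uses of (4) give
$$\bar\beta J_\nu(\hat\pi)\ge\Psi(\bar\beta)-1\ge\bar\beta J_\nu(\pi)-h-1.$$
This suffices because $(h+1)/\bar\beta\le\eta$.

Otherwise (ii) applies to all $K$ steps, and $\log_2(\beta_K/\beta_1)\le\Lambda$. Put $\beta=\beta_{K_1}$ and $\beta'=\beta_K$. Lemma 4.1 with $\delta=\rho^2/16$ gives $D(\beta)\ge h$. By (4), $J_\nu(\pi)\le j(\beta)$.

It remains to compare $\hat\pi$ with $\pi^*_\beta$. By (5) and the monotonicity of $j$,
$$\mathrm{KL}(P^*_\beta\|P^*_{\beta'})\ge\sum_{k=K_1}^{K-1}\mathrm{KL}(P^*_{\beta_k}\|P^*_{\beta_{k+1}})\ge\frac\rho{16}.$$
Apply (4) to $\hat\pi$ at $\beta'$ and at $\beta$, subtract, and use (5):
$$(\beta'-\beta)J_\nu(\hat\pi)\ge\Psi(\beta')-\Psi(\beta)-\frac\rho{100}\ge(\beta'-\beta)j(\beta)+\frac\rho{16}-\frac\rho{100}.$$
Thus $J_\nu(\hat\pi)\ge j(\beta)\ge J_\nu(\pi)$. ∎

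*Proof of Theorem 5.1.*

**Counts.** Split failure probability $p/2$ evenly among the rounds of the first call. Split the other $p/2$ among the later rounds, allowing two failure events per round.

A later round draws $\lceil2n/q\rceil$ episodes. At least $n$ come from the requested policy, except with probability $e^{-n/4}\le p'$. By Chebyshev's inequality, $n$ episodes also estimate a cost within $\eta$, except with probability $p'$. There are $O(\iota)$ tests, each with $O(\kappa\sqrt{h_D\iota}+\iota)$ rounds. Substituting $\bar\beta$, $p'$ and $q$ gives the counts in (b) and (c). Assume now that no failure occurs.

**Safety during learning.** By (1) and Lemma C.2, $J_C(\pi_{\rm safe})\le h_C-\zeta/2$. Every later round therefore has cost at most $h_C-\zeta/2+qH=h_C$.

**Optimality.** If $\nu=0$ passes, then $\hat\pi_0$ is safe and satisfies (2). Suppose it fails. The test $\nu=1$ passes, since its estimate is at most $h_C-\zeta+2\eta\le h_C-\eta$. So the bisection is well defined, and the output has $h_C-2\eta\le J_C(\hat\pi)\le h_C$.

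Let $\nu$ be the final right end. Changing $\nu$ by $\eta/(2H)$ changes a difference of two values of $J_\nu$ by at most $\eta$. Both end policies, and hence their mixture, are thus within $2\eta$ of the best $J_\nu$ on the ball. For every $\pi$ in the ball,
$$(1-\nu)\big(J_R(\pi)-J_R(\hat\pi)\big)\le\nu\big(J_C(\pi)-h_C\big)+4\eta.$$
Taking $\pi=\bar\pi$ gives $(1-\nu)(H+\zeta)\ge\zeta-4\eta\ge\zeta/2$, so $1-\nu\ge\zeta/(4H)$. For every safe $\pi$ in the ball, it follows that $J_R(\pi)-J_R(\hat\pi)\le16H\eta/\zeta=\epsilon$. ∎

## D. Proof of the Sufficient Conditions in Proposition 5.2

**(a)** Let $\Gamma=3HG/\sqrt\mu$. We have $|S_\theta|\le NG$, $\|\nabla^2\ell_\theta\|\le NG^2$ and $|u|\le\|u\|_\theta/\sqrt\mu$. In particular $\Gamma\ge1$. The remainder in (1.2) has $L_4$ norm at most $\Gamma^2\|u\|_\theta^2$, and $\|u^\top S_\theta\|_4\le\Gamma\|u\|_\theta$.

At any parameter, the derivative of $v^\top Fv$ in direction $u$ is
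$$\mathbb E\big[(v^\top S)^2\,u^\top S+2(v^\top S)\,v^\top\nabla^2\ell\,u\big]\le3(3HG)^3|v|^2|u|\le3\Gamma^3\|v\|_\theta^2\|u\|_\theta.$$
Integrating gives $F(\theta+u)\preceq4F(\theta)$ when $\|u\|_\theta\le\Gamma^{-3}$.

**(b)** Let $\theta^*_\beta$ solve $d\theta/d\beta=g(\theta)$ from $\theta_B$. A global solution exists because $g$ is bounded and continuous. Let $\bar Q$ and $\bar V$ be the integrals over $[0,\beta]$ of the ordinary action-value and value functions of $r_\nu$ along this curve. Then
$$\bar Q=\beta r_\nu+\gamma\mathbb E\bar V(s'),\qquad\log(\pi_{\theta^*_\beta}/\pi_B)=\bar Q+e-\bar V,\qquad|e|\le\beta\epsilon_b.$$
Since $\pi_{\theta^*_\beta}$ is normalized, $(\bar Q+e,\bar V)$ solves (3) with $\beta r_\nu+e$ in place of $\beta r_\nu$. By contraction, it is within $H\beta\epsilon_b$ of $(Q_\beta,V_\beta)$. Hence $|\ell_{\theta^*_\beta}-\ell^*_\beta|\le2NH\beta\epsilon_b$, and $\|N\|_4\le3H$ completes the proof. ∎

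## E. Proof of the Lower Bounds in Theorem 6.1

We fix a small absolute constant $\alpha>0$ and then take $c$ large in terms of $\alpha$. Constants in $O(\cdot)$ depend on neither.

**Construction.** Write $a=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and let $\pi_B=\mathcal N(0,I)$. Set
$$x_0=\sqrt h/4,\qquad L=x_0/\zeta,\qquad r=4\sqrt d,\qquad M=\lfloor\alpha x_0/(2r)\rfloor.$$
For large $c$, the hypotheses give $M\ge\max\{1,\sqrt{h/d}/c\}$, $\ L^2e^{-d/16}\le\alpha$ and $2M/\zeta\le e^{d/16}$. Since $H=2$, we also have $\beta_{\max}=1024x_0L/\epsilon\le L^2/4$.

Split $[x_0,2x_0]$ into $M$ equal blocks, with right ends $x_1,\dots,x_M$. Draw independent uniform unit vectors $v_1,\dots,v_M\in\mathbb R^{d-1}$. Let $\psi:\mathbb R\to\mathbb R^{d-1}$ be continuous, zero before $x_0$, constant after $2x_0$, and have derivative $\alpha v_j/x_0$ on block $j$. Put $\sigma(x)=x\psi(x)$. Then $|\psi|\le\int|\psi'|=\alpha$ and $|\sigma'|\le3\alpha$. Define a tube and a function on it:
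$$\mathcal T=\{|x|\le L/3,\ |y-\sigma(x)|\le r\},\qquad f(x,y)=x+\psi(x)^\top y-\int_0^x\psi'(z)^\top\sigma(z)\,dz.$$
On the tube,
$$|f-x|\le\alpha r+2\alpha^2|x|.\tag{9}$$
Let $R=\frac12+f/L$ on $\mathcal T$ and $R=0$ elsewhere. By (9), $R\in[0,1]$. Let $C=1-R$ at the decision state, and $h_C=\frac12-3\zeta$. Then $\pi^*_\beta\propto\pi_Be^{\beta R}$ for every $\nu$.

**Assumption 1 holds.** Here $S_\theta=a-\theta$ and $F=I$, and the remainder in (1.2) is $-|u|^2/2$. So (1.2) and (1.3) hold with $\kappa=2$.

For (1.1), put $s=\beta/L\le L/4$ and $\theta^*_\beta=(s,\sigma(s))$. Let $\theta\in\mathcal E_\beta$. If $|a-\theta|\le2\sqrt d$, then $|a-\theta^*_\beta|\le3\sqrt d$, which implies $a\in\mathcal T$. The bound $\Pr(\chi^2_d>4d)\le e^{-d/2}$ therefore gives
$$P_\theta(\mathcal T^c)\le e^{-d/2}.\tag{10}$$
Since $R\ge0$ and $R$ vanishes off the tube, (10) at $\beta=0$ also gives
$$\pi^*_\beta(\mathcal T^c)\le\pi_B(\mathcal T^c)\le e^{-d/2}.\tag{11}$$

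On the tube, $\beta R=\beta/2+sf$, while $\ell_{\theta^*_\beta}-\ell_B$ equals $sx+s\psi(s)^\top y$ plus a constant. So, for a constant $k_\beta$,
$$\ell^*_\beta-\ell_{\theta^*_\beta}=W+k_\beta\ \text{ on }\mathcal T,\qquad W=s\int_s^x\psi'(z)^\top(y-\sigma(z))\,dz.$$

We claim that $s\,\big|\int_s^x|\psi'|\big|\le4\alpha|x-s|$. If $s\le4x_0$, this follows from $|\psi'|\le\alpha/x_0$. If $s>4x_0$, the integral vanishes unless $x<2x_0$, and in that case $s\alpha\le2\alpha|x-s|$. Consequently,
$$W=w(x)^\top(y-\sigma(s))+w_0(x),\qquad|w(x)|\le4\alpha|x-s|,\qquad|w_0(x)|\le12\alpha^2(x-s)^2.$$
Conditioning on $x$ shows that $\|W\|_{L_4(P_\theta)}=O(\alpha)$ and that
$$\mathbb E_{\theta^*_\beta}e^W\le\mathbb E_{\theta^*_\beta}e^{20\alpha^2(x-s)^2}=(1-40\alpha^2)^{-1/2}.$$
Using $e^W\ge1+W$ and (10) for the lower bound, we get $\mathbb E_{\theta^*_\beta}[e^W\mathbf 1_{\mathcal T}]=1+O(\alpha)$. This expectation equals $e^{-k_\beta}\pi^*_\beta(\mathcal T)$, so (11) gives $k_\beta=O(\alpha)$. The tube thus contributes $O(\alpha)$ to the norm in (1.1).

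For the complement, $|\ell^*_\beta-\ell_B|\le\beta\le L^2$ and $\|\ell_{\theta^*_\beta}-\ell_B\|_{L_8(P_\theta)}=O(L^2)$. By Hölder's inequality and (10), its contribution is $O(L^2e^{-d/16})=O(\alpha)$. So (1.1) holds for small $\alpha$.

**Condition (1) holds.** Let $\bar\pi$ be the Gaussian policy centered at $(5x_0,\sigma(5x_0))$. Its divergence is at most $12.5(1+\alpha^2)x_0^2\le h$. With probability at least $1-e^{-d/2}\ge1-\zeta/2$, its action lies in $\mathcal T$ with $|x-5x_0|\le3\sqrt d$. On that event, (9) gives $f\ge4.5x_0$. Hence $J_R(\bar\pi)\ge\frac12+4\zeta$, that is, $J_C(\bar\pi)\le h_C-\zeta$.

**Two facts.** First, (9) shows that actions with $x\le2x_0$ have reward at most $\frac12+2.5\zeta$. A safe policy must therefore put mass at least $\zeta/2$ on $\mathcal T'=\mathcal T\cap\{x>2x_0\}$.

Second, fix an action with $x>x_j$, and fix all the vectors except $v_j$. The coefficient of $v_j$ in $\sigma(x)$ is $\alpha x/M\ge2r$. Membership in $\mathcal T$ thus confines $v_j$ to a ball of radius $1/2$. Unit vectors in such a ball have pairwise inner products at least $1/2$. For a uniform unit vector $v\in\mathbb R^m$ and a fixed unit vector $u$, we have $\Pr(v^\top u\ge1/2)\le e^{-m/8}$ (Ball, 1997, Lemma 2.2). Hence
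$$\Pr_{v_j}(a\in\mathcal T)\le\omega:=e^{-(d-1)/8}.\tag{12}$$

**Proof of (a).** Couple the real run with a surrogate run. In round $j\le M$ of the surrogate, every action with $x>x_j$ receives reward $0$ and cost $1$, and other actions receive their true values. Its answers in round $j$ depend on the instance only through $v_1,\dots,v_j$. Its actions in round $j$ are therefore independent of $v_j,\dots,v_M$. By (12), the two runs differ during these rounds with probability at most $e^{d/16}\omega$.

Each of the first $M$ policies chosen in the surrogate run, counting the output, is independent of $v_M$. By (12), its expected mass on $\mathcal T'$ is at most $\omega$. By Markov's inequality, it is safe with probability at most $2\omega/\zeta$. The total probability is at most
$$(e^{d/16}+2M/\zeta)\,\omega\le3e^{-d/16}.$$

**Proof of (b).** Translate the baseline, reward and cost by $(0,2rv_0)$, where $v_0$ is another independent uniform unit vector. This preserves (1) and Assumption 1. Let the surrogate answer every action with reward $0$ and cost $1$. Its actions and output are independent of $v_0$. The argument for (12), with $v_0$ in place of $v_j$, now applies to every action. The same coupling and Markov bound prove the claim.

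**Proof of (c).** In the original instance, set $R=0$ and $C=1$ outside $\mathcal T'$. The verification of (1) is unchanged, and (1.1) is exact at $\beta=0$.

For $\beta\ge\beta_{\max}/200$ we have $s\ge5x_0$, so (10) holds with $\mathcal T'$ in place of $\mathcal T$. Eq. (4), applied to $\bar\pi$ with $\nu=0$, gives $\log\mathbb E_{\pi_B}e^{\beta R}\ge\beta/2-h\ge d$. Hence $\pi^*_\beta$ has mass at most $e^{-d}$ outside $\mathcal T'$, which replaces (11). The verification of (1.1) then goes through for these $\beta$.

Finally, use the surrogate from (b). By (12) with $j=M$, each of its actions lies in $\mathcal T'$ with probability at most $\omega$. The coupling and Markov bound apply as before. ∎
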